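# A Cube-Root Law for Distilling Clean Data from Noisily Labeled Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation under label noise should turn mislabeled data into a synthetic set that any model can use as if it were clean. We study this goal for mixtures of $K$ Gaussians in $\mathbb R^d$ with unknown means, a known common covariance, and a known invertible noise matrix. We require the output to be close in total variation to $m$ clean examples per class, which gives a guarantee for every learner at once. With no assumption on the means, $O(m+d^{1/3}m^{2/3})$ noisy examples suffice. If the distances between the means are bounded, $O(m)$ suffice. The method stores one point per class and runs in nearly linear time. For every noise matrix other than a permutation, the first bound is optimal up to constants when $m\ge e^{\sqrt{\log d}}$, and up to a factor $O((\log d)^{1/3})$ otherwise. Under the same noise, any pipeline that filters or relabels the examples and then preserves class means needs $\Omega(d/\log d)$ examples, even for $m=1$ and bounded distances. This separates one-stage from two-stage distillation without computational assumptions. All constants depend on $K$, the class priors, the noise matrix, and a small fixed error tolerance.

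## 1 Introduction

*Dataset distillation* (DD) replaces a training set by a small synthetic one (Wang et al., 2018; Zhao & Bilen, 2023). When the labels are noisy, the synthetic set must stand in for clean data that nobody has seen. A two-stage pipeline filters or relabels the examples and then distills them. A one-stage method corrects for the noise while distilling. DeDD (Anonymous, 2026) takes the second route: it inverts the label mixture to obtain unbiased class prototypes and matches the synthetic set to them. It beats two-stage pipelines in most of its experiments.

Two questions remain. First, for which learners is the distilled set as good as clean data? A distilled set is meant for architectures that the distiller has never seen, but the loss bound of DeDD concerns a ridge-regression probe. Second, is one stage inherently stronger than two, or are current label cleaners merely imperfect?

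We answer both questions in the model where prototypes describe the data completely: Gaussian classes with a known common covariance. We ask that the synthetic set be statistically indistinguishable from a clean one. Learning a class distribution in this model takes $\Omega(d)$ examples even with correct labels (Axelrod et al., 2020). We show that producing clean data takes far fewer. For a fixed, known, invertible noise matrix and a small fixed error, our contributions are these:

- *A guarantee for every learner*: A localized form of mixture inversion produces $K$ points that expand into $m$ clean examples per class. It uses $O(m+\min\{mR^2,\,d^{1/3}m^{2/3}\})$ noisy examples, where $R\le\infty$ bounds the distances between class means (Theorem 1).
- *Optimality*: Unless the noise matrix is a permutation, no method improves this bound by more than a constant factor when $m\ge e^{\sqrt{\log d}}$. For smaller $m$ the gap is $O((\log d)^{1/3})$ (Theorem 2).
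- *Separation*: Under the same noise and at a constant $R$, cleaning followed by mean-preserving distillation needs $\Omega(d/\log d)$ examples, while one stage needs $O(m)$ (Theorem 3).
- *Extensions*: For balanced classes and uniform noise whose level is unknown but bounded away from total noise, $O(m^2+d^{2/3}m^{4/3})$ examples suffice and $\Omega(m^2)$ are necessary (Theorem 4). We also treat conditionally independent binary features (Proposition 1).

The paper is theoretical and reports no experiments.

## 2 Preliminaries

This section fixes the model, the notion of success, and the pipelines we compare against.

### 2.1 Dataset Distillation under Label Noise

The true label $y\in\{1,\dots,K\}$ has a known prior $\pi$ with positive entries. The input is $x=\mu_y+z$ with $z\sim\mathcal N(0,I_d)$. Any other known nonsingular covariance reduces to this case by whitening. The observed label is independent of $z$ given $y$, and $\Pr(\tilde y=j\mid y=c)=T_{cj}$. The matrix $T$ is invertible and, except in Theorem 4, known. The means $M=(\mu_1,\dots,\mu_K)$ are unknown and lie in

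$$\mathcal M(R)=\{M:\ \|\mu_b-\mu_c\|\le R\text{ for all }b,c\},\qquad R\in(0,\infty].$$

We write $\mathbb E_c$ for expectation given $y=c$, and $\Phi$ for the standard normal distribution function. Unless stated otherwise, $C$ is a constant depending only on $(K,\pi,T)$, which may change between occurrences.

**Definition 1 (Learner-Independent Distillation).** A *distiller* is a randomized map from $n$ independent noisy examples $(x_i,\tilde y_i)$ to a set $\mathcal S$ of $m$ points per class. Its *error* is

$$\sup_{M\in\mathcal M(R)}\mathrm{TV}\Big(\mathrm{Law}(\mathcal S),\ \bigotimes\nolimits_{c=1}^K\mathcal N(\mu_c,I_d)^{\otimes m}\Big).$$

Let $n^*(m,d,R,\varepsilon)$ be the least $n$ for which some distiller has error at most $\varepsilon$.

The least achievable error is a deficiency in the sense of Le Cam (1964). The law of $\mathcal S$ includes the randomness of the noisy sample. If the error is at most $\varepsilon$, then $\mathcal S$ can be coupled with a clean set of the same size so that the two are equal with probability $1-\varepsilon$. On that event, every training algorithm run with the same seed returns the same model on both sets. This includes learners that exploit structure unknown to the distiller, such as sparsity, and so succeed with $m\ll d$.

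### 2.2 Two-Stage Pipelines

**Definition 2 (Interpolating Distiller).** A distiller is *interpolating* if, for each class, the mean of its output points has the form $\sum_i\phi_ix_i+\xi$. Here $\phi$ is a probability vector chosen by any randomized function of the noisy sample. Given the sample and $\phi$, the law of the added noise $\xi$ is symmetric about zero.

This covers filtering, relabeling, coreset selection and convex mixing, with unlimited computation. These may be followed by any distillation step that preserves class means, such as exact distribution matching with the identity encoder, and by symmetric additive noise.

We measure the contamination by

$$\alpha^*=\min_c\max_j\Pr(y=c\mid\tilde y=j),$$

and number the classes so that class 1 attains the minimum. If $\alpha^*=1$, each class has a label that only it produces, so $T$ is a permutation matrix. Hence $\alpha^*<1$ for every other $T$.

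## 3 Methodology

We recall mixture inversion, localize it, and then state the upper and lower bounds. The proofs of the theorems are in Appendix A.

### 3.1 Mixture Inversion

Let $w_c(j)=(T^{-1})_{jc}/\pi_c$. The following identity is standard (Natarajan et al., 2013; Patrini et al., 2017). DeDD uses a one-versus-rest version of it.

**Lemma 1 (Inversion).** *For every integrable $f$, we have $\mathbb E[w_c(\tilde y)f(x,y)]=\mathbb E_c[f(x,c)]$.*

Indeed, $\mathbb E_b[w_c(\tilde y)]=\mathbf 1\{b=c\}/\pi_c$, and $\tilde y$ is independent of $x$ given $y$.

### 3.2 Localized Decontamination

Taking $f(x)=x$ gives an unbiased prototype with two kinds of error. The first is isotropic Gaussian noise of variance $O(1/n)$ per coordinate. Its norm can be large, but it is harmless, because the mean of $m$ clean examples carries noise of the same kind. The second arises because the number of mislabeled examples is random. A class at distance $r$ moves the prototype by about $r/\sqrt n$ in one direction, and this is detectable once it exceeds $1/\sqrt m$. We suppress the second error with a window that discounts distant classes.

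Split the sample into $K+2$ batches of size $N=\lfloor n/(K+2)\rfloor$.

**Step 1 (Subspace).** In the first batch, sum the inputs that carry each observed label. Let $\mathcal U$ be the span of these $K$ sums. Let $P$ be the orthogonal projection onto $\mathcal U$, and $P^\perp=I-P$.

**Step 2 (Centers).** Fix an orthonormal basis of $\mathcal U$. For each class $c$ and basis vector $e$, use the second batch to form

$$\hat\Phi(t)=\frac1N\sum_iw_c(\tilde y_i)\mathbf 1\{\langle e,x_i\rangle\le t\}.$$

Take $\inf\{t:\hat\Phi(t)\ge1/2\}$, or $0$ if this set is empty, as the $e$-coordinate of a center $p_c\in\mathcal U$.

**Step 3 (Prototypes).** Each class $c$ uses one of the remaining batches. Put

$$\psi(x)=e^{-\|Px-p_c\|^2/2},\qquad\omega_i=w_c(\tilde y_i)\psi(x_i),\qquad S=\frac1N\sum_i\omega_i,\qquad v=\frac{\sum_i\omega_i^2}{(NS)^2}.$$

With a fresh $g\sim\mathcal N(0,I_d)$, let

$$V_c=p_c+\frac1{NS}\sum_i\omega_i\big[2(Px_i-p_c)+P^\perp x_i\big]+\frac{Pg}{\sqrt m}+\sqrt{\frac1m-v}\;P^\perp g.\tag{1}$$

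Set $V_c=0$ instead if $v>1/m$ or $S<H/2$, where $H=2^{-K/2}e^{-K/4}$.

**Step 4 (Expansion).** For each class, draw fresh standard Gaussian vectors $g_1,\dots,g_m$ with average $\bar g$. Output $V_c+g_j-\bar g$ for $j=1,\dots,m$.

Only $V_1,\dots,V_K$ need to be stored, since Step 4 does not use the data. For fixed $K$, the running time is $O(nd+md+n\log n)$.

### 3.3 Theoretical Analysis

**Theorem 1 (Upper Bound).** *In the model of Section 2.1, localized decontamination has error at most*

$$C\,\frac mn\Big(1+\min\Big\{R^2,\sqrt{d/n}\Big\}\Big).$$

*The method does not need to know $R$.*

**Theorem 2 (Lower Bound).** *Suppose that $T$ is not a permutation matrix. There is $\varepsilon_0>0$, depending only on $(\pi,T)$, such that for all $\varepsilon\le\varepsilon_0$ and all $m,d,R$,*

$$n^*(m,d,R,\varepsilon)\ge\frac1C\Big(m+\min\big\{mR^2,\ (\ell\,d\,m^2)^{1/3}\big\}\Big),\qquad\ell=\min\Big\{1,\frac{\log^2(em)}{\log(ed)}\Big\}.$$

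Solving the bound of Theorem 1 for $n$ gives the following law.

**Corollary 1 (Cube-Root Law).** *Fix $\pi$, an invertible $T$ that is not a permutation, and $\varepsilon\in(0,\varepsilon_0]$. For $m\ge e^{\sqrt{\log d}}$,*

$$n^*(m,d,R,\varepsilon)=\Theta\Big(m+\min\big\{mR^2,\ d^{1/3}m^{2/3}\big\}\Big).$$

*For smaller $m$, the upper bound holds and is tight up to a factor $O((\log ed)^{1/3})$.*

**Remark 1.** The exponent comes from a balance. A class at distance $r$ costs $n\approx mr^2$ examples as long as it cannot be separated from the target class. Separation becomes possible at $r^2\approx\sqrt{d/n}$. The worst case therefore has $n^{3/2}\approx m\sqrt d$.

**Theorem 3 (One Stage versus Two).** *Suppose that $T$ is not a permutation matrix. For every $\delta>0$ there are $R_0$ and $C_\delta$, depending only on $\delta$, such that the following hold whenever $n\le d/(C_\delta\log(ed))$.*

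*(a) **(Cleaning does not improve purity)** For every rule that chooses a probability vector $\phi$ from the noisy sample, some $M\in\mathcal M(R_0)$ has $\mathbb E\sum_i\phi_i\mathbf 1\{y_i=1\}\le\alpha^*+\delta$.*

*(b) **(Two stages fail)** For every $m\ge1$, every interpolating distiller has error at least $(1-\alpha^*)/2-\delta$ on $\mathcal M(R_0)$.*

**Remark 2.** On the same class $\mathcal M(R_0)$, Theorem 1 achieves error $O(m/n)$ in every dimension. So for $m\ll n\ll d/\log d$, clean data can be synthesized although no cleaner does better than the observed labels in the worst case. The negative weights of mixture inversion make this possible, because they move the prototype outside the convex hull of the data.

### 3.4 Extensions

**Unknown Noise Level.** Most of the DeDD benchmarks use uniform noise with one shared level, which is estimated from the data.

**Theorem 4 (Unknown Noise Level).** *Let $\pi$ be uniform, $R=\infty$, and $T=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/K$. Suppose that $\lambda\in[\lambda_0,1]$ is unknown and $\lambda_0\in(0,1)$ is known. For each $\varepsilon>0$, some distiller has error at most $\varepsilon$ for all $\lambda$ using*

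$$n=O\big(m^2+d^{2/3}m^{4/3}\big)$$

*examples. If $\varepsilon\le0.09$, then $n=\Omega(m^2)$ is necessary. The constants depend on $K$, $\lambda_0$ and $\varepsilon$.*

For fixed $m$ and large $d$, this is still fewer examples than an interpolating distiller needs when it is told $\lambda<1$.

**Binary Features.** Learner-independent distillation with few examples is also possible without Gaussian noise.

**Proposition 1 (Binary Features).** *Suppose instead that $x\in\{0,1\}^d$ has independent coordinates given $y=c$, with mean $\mu_c\in[1/4,3/4]^d$. Let $M\in\mathcal M(R)$, and let $T$ be known and invertible. For $\varepsilon\in(0,1)$, a set within total variation $\varepsilon$ of $m$ clean examples per class can be produced from $C\big(m^2R^2/\varepsilon^2+m\log(edm/\varepsilon)\big)$ noisy examples.*

## 4 Conclusion

For Gaussian classes with known covariance and known invertible noise, clean data can be distilled without correcting any label or learning the class distributions. The worst-case cost grows as the cube root of the dimension, up to a logarithmic factor for very small $m$. Pipelines that clean first and preserve class means pay nearly the full dimension.

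We do not know whether the factor $\ell$ in Theorem 2 can be removed, or whether the term $d^{2/3}m^{4/3}$ in Theorem 4 is optimal. Unknown covariances, growing $K$, and instance-dependent noise are outside our results.

## A Proofs

### A.1 Proof of Theorem 1

Write $r_{bc}=\|\mu_b-\mu_c\|$ and $\rho_{bc}=\|P(\mu_b-\mu_c)\|$.

**Lemma 2 (Distant Classes Are Visible).** *For $t\in(0,1]$, with probability at least $1-C/(Nt)$, all pairs of classes satisfy*

$$r_{bc}^2\le t+C\big(\rho_{bc}^2+\rho_{bc}\sqrt{d/N}\big).$$

*Proof.* Let $w=(w_1,\dots,w_K)^\top$. The subspace $\mathcal U$ contains the columns of

$$\frac1N\sum_ix_iw(\tilde y_i)^\top=MA+\frac1N\sum_iz_iw(\tilde y_i)^\top,\qquad A=\frac1N\sum_ie_{y_i}w(\tilde y_i)^\top,$$

where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Lemma 1 gives $\mathbb EA=I$. By Chebyshev's inequality, $\|A-I\|_{\rm op}\le1/2$ except with probability $C/N$. Condition on true and observed labels for which this holds.

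Fix a pair and write $\Delta=\mu_b-\mu_c$, $r=r_{bc}$, $\rho=\rho_{bc}$. We may assume $r^2\ge t$. Multiplying the display by $A^{-1}(e_b-e_c)$ shows that $\Delta+\zeta\in\mathcal U$, where $\zeta\sim\mathcal N(0,v_0I)$ and $v_0\le C/N$. Chebyshev's inequality gives

$$\Pr\big(|\langle\Delta,\zeta\rangle|>r^2/2\big)\le\frac{4v_0}t,\qquad\Pr\big(\|\zeta\|^2>2v_0d+t\big)\le\frac{2dv_0^2}{(v_0d+t)^2}\le\frac{v_0}{2t}.$$

Outside these two events,

$$r^2/2\le\langle\Delta,\Delta+\zeta\rangle=\langle P\Delta,\Delta+\zeta\rangle\le\rho\big(2r+C\sqrt{d/N}\big).$$

Since $2\rho r\le r^2/4+4\rho^2$, the claim follows for this pair. A union bound completes the proof. □

**Lemma 3 (Centers).** *Fix $\mathcal U$, and run Step 2 with weights bounded by $C$. Suppose that $\mathbb E\hat\Phi(t)$ is within $1/8$ of $\Phi(t-\langle e,\mu_c\rangle)$ for all $t,e,c$. Then, except with probability $Ce^{-N/C}$, every class has $\|P\mu_c-p_c\|\le\sqrt K$.*

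*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function deviates from its mean by more than $u$ somewhere with probability at most $2e^{-2Nu^2}$ (Massart, 1990). For each label $j$, apply it to the variable that equals $\langle e,x\rangle$ if $\tilde y=j$ and $+\infty$ otherwise. Summing over $j$ gives $\sup_t|\hat\Phi(t)-\Phi(t-\langle e,\mu_c\rangle)|\le1/4$ with the stated probability. Since $\Phi(-1)<1/4$ and $\Phi(1)>3/4$, each coordinate of $p_c$ is within $1$ of its target. □

Now fix $\mathcal U$, a class $c$, and a center such that $\theta=P\mu_c-p_c$ has $\|\theta\|\le\sqrt K$. Define

$$F=2(Px-p_c)-\theta+P^\perp(\mu_y-\mu_c).$$

Completing the square gives

$$\mathbb E_c\psi=2^{-\dim\mathcal U/2}e^{-\|\theta\|^2/4}\ge H,\qquad\mathbb E_c[\psi F]=0,\qquad\mathbb E_b\psi\le Ce^{-\rho_{bc}^2/8}.\tag{2}$$

The second identity holds because weighting by $\psi$ moves the mean of $Px-p_c$ from $\theta$ to $\theta/2$. The third bound uses $\|P\mu_b-p_c\|^2\ge\rho_{bc}^2/2-K$.

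**Lemma 4 (Prototypes).** *Run Step 3 with any weights $w$ bounded by $C$, and let $\omega=w(\tilde y)\psi(x)$. Suppose that $\mathbb E\omega\ge3H/4$ and that $N/m$ exceeds a sufficiently large constant. Put $\beta=\|\mathbb E[\omega F]\|$ and $\Lambda=1+\max_br_{bc}^2e^{-\rho_{bc}^2/8}$. Then*

$$\mathrm{TV}\big(V_c,\mathcal N(\mu_c,I/m)\big)\le C\big(\sqrt m\,\beta+m\beta^2+m\Lambda/N\big).$$

*Proof.* Since $\operatorname{Var}S\le C/N$, the event $\mathcal A=\{S\ge H/2\}$ fails with probability at most $C/N$. On $\mathcal A$ we have $v\le C/N\le1/m$. Let $\bar\xi=N^{-1}\sum_i\omega_iF_i$, and let $\xi=\bar\xi/S$ on $\mathcal A$ and $\xi=0$ otherwise. On $\mathcal A$, Eq. (1) reads

$$V_c-\mu_c=\xi+\frac1{NS}\sum_i\omega_iP^\perp z_i+\frac{Pg}{\sqrt m}+\sqrt{\frac1m-v}\;P^\perp g.$$

Given all $(y_i,\tilde y_i,Pz_i)$, the vector $\xi$ and the weights are fixed, and the last three terms sum to an exact $\mathcal N(0,I/m)$ vector. So, up to total variation $C/N$, the prototype is $\mu_c+\xi$ plus independent $\mathcal N(0,I/m)$ noise.

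Let $f$ be the standard Gaussian density on $\mathbb R^d$. For any vector $u$ we have $\int|\langle u,\nabla f\rangle|\le\|u\|$ and $\int|u^\top\nabla^2f\,u|\le2\|u\|^2$. Taylor's formula with integral remainder therefore gives

$$\int\big|\mathbb Ef(x-\sqrt m\,\xi)-f(x)\big|\,dx\le\sqrt m\,\|\mathbb E\xi\|+m\,\mathbb E\|\xi\|^2.\tag{3}$$

It remains to bound these two moments. The function $\psi(x)\|2(Px-p_c)-\theta\|$ is bounded, and $\psi^2\le\psi$. So Eq. (2) gives $\mathbb E\|\omega F\|^2\le C\Lambda$, and hence

$$\mathbb E\|\xi\|^2\le C\,\mathbb E\|\bar\xi\|^2\le C(\beta^2+\Lambda/N).$$

Moreover, $|\mathbf 1_{\mathcal A}/S-1/\mathbb E\omega|\le C|S-\mathbb E\omega|$ both on and off $\mathcal A$. By Cauchy–Schwarz,

$$\|\mathbb E\xi\|\le C\beta+C\sqrt{\mathbb E\|\bar\xi\|^2/N}\le C\beta+C\sqrt\Lambda/N.$$

Substituting into Eq. (3) and using $\sqrt{m\Lambda}\le m\Lambda$ proves the lemma. □

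*Proof of Theorem 1.* We may assume that $N/m$ is large, since otherwise the bound exceeds one. The hypothesis of Lemma 3 holds by Lemma 1. Condition on the first two batches, on the events of Lemma 2 with $t=1$ and of Lemma 3. These fail with probability at most $C/N$.

Lemma 1 and Eq. (2) give $\mathbb E\omega\ge H$ and $\beta=0$. The functions $\rho e^{-\rho^2/8}$ and $\rho^2e^{-\rho^2/8}$ are bounded, so Lemma 2 gives $\Lambda\le C(1+\sqrt{d/N})$. Also $\Lambda\le1+R^2$.

The prototypes are conditionally independent. By Lemma 4, their joint law is within the claimed distance of $\bigotimes_c\mathcal N(\mu_c,I/m)$. The mean of a Gaussian sample is independent of its residuals, so Step 4 maps this product law exactly to the clean law. Applying Step 4 cannot increase total variation. □

### A.2 A Hard Instance

Theorems 2 and 3 use the same prior. Fix $r\ge1$, and put

$$\kappa=r^2/d,\qquad\tau=\kappa/(1+n\kappa)\le\kappa,\qquad\gamma=r^4n/d.$$

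We take $\gamma$ small. In particular, $n\le\gamma d$ and $d\ge1/\gamma$. Draw $\mu_1=\mu\sim\mathcal N(0,\kappa I_d)$ and set all other means to zero.

Let $s_i=\mathbf 1\{y_i=1\}$ and $\sigma_i=2s_i-1$, so that $x_i=s_i\mu+z_i$. Given the observed labels, the $s_i$ are independent Bernoulli variables with means $q_i=\Pr(y=1\mid\tilde y=\tilde y_i)\le\alpha^*$.

For the analysis only, we introduce complementary observations $x_i'=(1-s_i)\mu+z_i'$ with fresh standard Gaussian $z_i'$. The distiller does not see them. Their role is to make the posterior precision of $\mu$ independent of $s$. Let $U$ be the matrix with rows $u_i=(x_i-x_i')/2$, and put

$$\bar x=\frac12\sum_i(x_i+x_i'),\qquad W=\sum_i\big(s_ix_i+(1-s_i)x_i'\big)=\bar x+U^\top\sigma.$$

Let $\mathcal F$ be the $\sigma$-field generated by the noisy sample, the $x_i'$, and the distiller's randomness. As a function of $(\mu,s)$, the likelihood is proportional to $\exp(\langle\mu,W\rangle-n\|\mu\|^2/2)$. Therefore

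$$\mu=\tau W+\sqrt\tau\,g_0,\qquad\Pr(s\mid\mathcal F)\propto e^{\tau\|W\|^2/2}\prod_iq_i^{s_i}(1-q_i)^{1-s_i},\tag{4}$$

where $g_0\sim\mathcal N(0,I_d)$ is independent of $(\mathcal F,s)$. Define

$$J=\tau\big(UU^\top-\tfrac d2I\big),\qquad W_i=W-\sigma_iu_i,\qquad h_i^0=2\tau\langle u_i,W_i\rangle.$$

By Eq. (4), given $\mathcal F$ and all $s_j$ with $j\ne i$, the log-odds of $s_i$ equal its prior log-odds plus $h_i^0$.

Fix a small $\eta>0$. We call an event *likely* if it fails with probability $O(\eta)$, with an absolute implied constant. Constants $C_\eta$ depend only on $\eta$.

**Lemma 5 (Weak Fields).** *If $\gamma$ is small enough in terms of $\eta$, it is likely that*

$$\|\mu\|\le2r,\quad\|W\|\le C_\eta\sqrt{nd},\quad|\langle\mu,W\rangle|\le C_\eta nr^2,\quad\|U\|_{\rm op}\le\sqrt d,\quad\|J\|_{\rm op}\le C_\eta\sqrt\gamma,$$

*and that for all $i$,*

$$|h_i^0|\le C_\eta\sqrt\gamma\,(1+|G_i|)\qquad\text{and}\qquad|h_i^0|\le C_\eta\sqrt{\gamma\log(ed)},$$

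*where each $G_i$ is a standard normal variable.*

*Proof.* The first bound follows from Chebyshev's inequality. Given $\mu$, we have $W\sim\mathcal N(n\mu,nI)$. Hence $\mathbb E\|W\|^2\le2nd$ and $\mathbb E|\langle\mu,W\rangle|\le2nr^2$, which give the next two bounds.

Write $U=\sigma\mu^\top/2+Z/\sqrt2$, where $Z$ has independent standard Gaussian rows $\zeta_i=(z_i-z_i')/\sqrt2$. With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt n+t$ of $\sqrt d$ (Davidson & Szarek, 2001). Also $\mathbb E\|Z\mu\|^2=nr^2$. So it is likely that

$$\|UU^\top-\tfrac d2I\|_{\rm op}\le C_\eta\big(\sqrt{nd}+nr^2\big)\le C_\eta\sqrt{nd}.$$

This bounds $\|U\|_{\rm op}$, and it bounds $\|J\|_{\rm op}$ because $\kappa\sqrt{nd}=\sqrt\gamma$.

The vector $W_i=\bar x+\sum_{j\ne i}\sigma_ju_j$ is independent of $\zeta_i$, since $z_i+z_i'$ is independent of $z_i-z_i'$. Thus $G_i=\langle\zeta_i,W_i\rangle/\|W_i\|$ is standard normal, and

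$$h_i^0=\tau\sigma_i\langle\mu,W_i\rangle+\sqrt2\,\tau\|W_i\|G_i.$$

The bounds above give $\|W_i\|\le C_\eta\sqrt{nd}$ and $|\langle\mu,W_i\rangle|\le C_\eta nr^2$ for all $i$. Since $\kappa nr^2=\gamma$, the first bound on $h_i^0$ follows. A union bound over the $n\le d$ variables $G_i$ gives the second. □

The next lemma is the Hubbard–Stratonovich decoupling, in the form used by Bauerschmidt & Bodineau (2019).

**Lemma 6 (Decoupling).** *Let $B=J+(\|J\|_{\rm op}+\sqrt\gamma)I$. Draw $Y\sim\mathcal N(B\sigma,B)$ given all previous variables, and let $\mathcal G$ be generated by $\mathcal F$ and $Y$. Given $\mathcal G$, the $s_i$ are independent, and their log-odds equal the prior log-odds plus*

$$h_i=h_i^0+2B_{ii}\sigma_i+2\sqrt{B_{ii}}\,G_i',$$

*where each $G_i'$ is standard normal given $(\mathcal F,s,\mu)$.*

*Proof.* Up to terms that do not depend on $\sigma$, the exponent in Eq. (4) is $\tau\sigma^\top U\bar x+\sigma^\top J\sigma/2$. The log-density of $Y$ is, in the same sense, $\sigma^\top Y-\sigma^\top B\sigma/2$. The quadratic terms cancel because $\|\sigma\|^2=n$. So the posterior is a product measure with log-odds shifts $h=2(\tau U\bar x+Y)$. Substituting $Y=B\sigma+B^{1/2}g'$, with $g'$ standard Gaussian, gives the formula. □

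We also need an elementary inequality of Kolmogorov–Rogozin type.

**Lemma 7 (Anti-Concentration).** *Let $s_i$ be independent Bernoulli variables with variances $v_i$. Let $a\in\mathbb R^n$, $\delta>0$ and $\vartheta\in(0,1/2]$. Suppose that*

$$\sum_{|a_i|\ge3\delta}v_i\ge\vartheta\qquad\text{or}\qquad\sum_{|a_i|<3\delta}v_ia_i^2\ge18\delta^2.\tag{5}$$

*Then $\Pr(|\langle a,s\rangle-t|\le\delta)\le1-\vartheta/24$ for every $t$.*

*Proof.* Let $s'$ be an independent copy of $s$. Put $\chi_i=|s_i-s_i'|$, which is Bernoulli with mean $2v_i$, and $Q=\sum_ia_i^2\chi_i$.

Under the first condition, $\Pr(Q\ge9\delta^2)\ge1-e^{-2\vartheta}\ge\vartheta$. Under the second, the sum $\sum_{|a_i|<3\delta}a_i^2\chi_i/(9\delta^2)$ has mean at least $4$ and variance at most its mean. Chebyshev's inequality then gives $\Pr(Q\ge9\delta^2)\ge5/9\ge\vartheta$.

Given $\chi$, the variable $\langle a,s-s'\rangle$ is a Rademacher sum with variance $Q$ and fourth moment at most $3Q^2$. By the Paley–Zygmund inequality, its square is at least $Q/2$ with probability at least $1/12$. Hence $\Pr(|\langle a,s-s'\rangle|>2\delta)\ge\vartheta/12$. On this event, one of the two copies is farther than $\delta$ from $t$. □

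### A.3 Proof of Theorem 2

*Step 1 (The linear term).* Compare the case where all means are zero with the case where all means equal one vector of norm $2/\sqrt m$. By Pinsker's inequality, the noisy samples are within total variation $\sqrt{n/m}$. The clean laws are at distance at least $2\Phi(1)-1>0.68$. So an error of at most $0.09$ forces $n\ge m/4$.

*Step 2 (Parameters).* Let $q_0>0$ be the least value of $\min\{q,1-q\}$ over the nonzero numbers $q=\Pr(y=1\mid\tilde y=j)$. Put $\vartheta=2^{-15}q_0$ and $\varepsilon_0=\vartheta/100$. We choose further constants in this order: $\eta$ is a small multiple of $\vartheta$, then $L=2/\sqrt\eta$, then $C_1$ is large, and finally $C_2$ is large.

Suppose that a distiller has error at most $\varepsilon_0$ and that

$$m/4\le n\le C_2^{-1}\min\{mR^2,(\ell dm^2)^{1/3}\}.$$

We derive a contradiction, which together with Step 1 proves the theorem. Use the hard instance with $r^2=C_1n/m\ge C_1/4$. Then $2r\le R$ and $\gamma\le C_1^2C_2^{-3}\ell$. So $\gamma/\ell$ is as small as we wish, and $16mr^2=16C_1n\le d$.

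*Step 3 (The output must lie in a narrow window).* Let $V$ be the mean of the output points of class 1. For clean data, $V=\mu+g/\sqrt m$, and

$$\mathbb E(\langle V,\mu\rangle-r^2)^2=2r^4/d+r^2/m\le3r^2/m.\tag{6}$$

So for clean data it is likely that

$$\|V\|\le2\sqrt{d/m}\qquad\text{and}\qquad|\langle V,\mu\rangle-r^2|\le Lr/\sqrt m.$$

The means lie in $\mathcal M(R)$ whenever $\|\mu\|\le2r$. Hence these bounds hold for the distiller with probability at least $1-\varepsilon_0-O(\eta)$.

The vector $V$ is independent of $g_0$ and of the $z_i'$. So it is likely that

$$|\langle V,g_0\rangle|\le L\|V\|\qquad\text{and}\qquad\Big|\Big\langle V,\sum_iz_i'\Big\rangle\Big|\le L\sqrt n\,\|V\|.$$

Define the $\mathcal F$-measurable quantities $a=2\tau UV$ and $a_0=\tau\langle V,\sum_ix_i'\rangle$. Equation (4) gives

$$\langle V,\mu\rangle=\langle a,s\rangle+a_0+\sqrt\tau\langle V,g_0\rangle.$$

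Put $\delta=3Lr/\sqrt m$, which is at most $r^2/4$ for large $C_1$. On the events above and that of Lemma 5,

$$|\langle a,s\rangle+a_0-r^2|\le\delta,\qquad\|a\|\le4r^2/\sqrt m.\tag{7}$$

Also, because $\sum_ix_i'=(n-\sum_is_i)\mu+\sum_iz_i'$,

$$|a_0|\le\kappa n|\langle V,\mu\rangle|+\kappa L\sqrt n\,\|V\|\le2\gamma+2L\sqrt\gamma\le r^2/4.$$

Let $\mathcal I=\{i:q_i>0\}$. Since $s_i=0$ outside $\mathcal I$, we obtain

$$\sum_{i\in\mathcal I}|a_i|\ge\langle a,s\rangle\ge r^2/2.\tag{8}$$

*Step 4 (The true labels remain uncertain).* Let $v_i=\operatorname{Var}(s_i\mid\mathcal G)$ and $\mathcal B=\{i\in\mathcal I:|a_i|\ge3\delta\}$. For $i\in\mathcal I$, Lemma 6 gives

$$v_i\ge q_i(1-q_i)e^{-|h_i|}\ge(q_0/2)e^{-|h_i|}.$$

On the event of Lemma 5 we have $B_{ii}\le C_\eta\sqrt\gamma$. The following three statements are likely.

1. We have $\sum_{i\in\mathcal I}1/v_i\le C_\eta n/q_0$. Indeed, $|h_i|\le2+|G_i|+|G_i'|$ for small $\gamma$, and Markov's inequality applies to $\sum_ie^{|G_i|+|G_i'|}$.
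2. We have $\max_i|h_i^0|\le\log(em)$. This follows from Lemma 5, because $\gamma\log(ed)\le(\gamma/\ell)\log^2(em)$.
3. At least half of the indices in $\mathcal B$ have $|h_i-h_i^0|\le1$. Indeed, $\mathcal B$ and $B$ are $\mathcal F$-measurable. For small $\gamma$, each index violates the bound with conditional probability at most $\eta$, and Markov's inequality applies to the fraction of violations.

By the last two statements, at least half of $\mathcal B$ has $v_i\ge q_0/(2e^2m)$.

*Step 5 (Contradiction).* Let $\mathcal E$ be the intersection of all events in Steps 3 and 4. Then $\Pr(\mathcal E)\ge1-\varepsilon_0-O(\eta)$. We claim that condition (5) holds on $\mathcal E$.

Suppose it fails. Then $\sum_{\mathcal B}v_i<\vartheta$, so $|\mathcal B|\le4e^2\vartheta m/q_0\le m/1024$. By Eq. (7),

$$\sum_{\mathcal B}|a_i|\le\sqrt{|\mathcal B|}\,\|a\|\le r^2/8.$$

For the remaining indices, Cauchy–Schwarz gives

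$$\sum_{\mathcal I\setminus\mathcal B}|a_i|\le\Big(\sum_{\mathcal I\setminus\mathcal B}v_ia_i^2\Big)^{1/2}\Big(\sum_{\mathcal I}\frac1{v_i}\Big)^{1/2}\le C_\eta\,r\sqrt{\frac n{q_0m}}=\frac{C_\eta r^2}{\sqrt{q_0C_1}}\le\frac{r^2}8$$

for large $C_1$. These two bounds contradict Eq. (8), which proves the claim.

Condition (5), $a$ and $a_0$ are all $\mathcal G$-measurable. By Lemma 7 applied given $\mathcal G$, the probability that both (5) and the first bound in Eq. (7) hold is at most $1-\vartheta/24$. Therefore $\varepsilon_0+O(\eta)\ge\vartheta/24$. This is false when $\eta$ is a small enough multiple of $\vartheta$. □

### A.4 Proof of Theorem 3

Choose $\eta$ small in terms of $\delta$, then $r$ large in terms of $\eta$, and put $R_0=2r$. Use the hard instance. For large $C_\delta$, the quantity $\gamma\log(ed)\le r^4/C_\delta$ is as small as we wish.

**(a)** The logistic function is 1-Lipschitz, so

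$$\Pr\big(s_i=1\mid\mathcal F,(s_j)_{j\ne i}\big)\le\alpha^*+\min\{1,|h_i^0|\}.$$

The weights $\phi$ are $\mathcal F$-measurable. By Lemma 5,

$$\mathbb E\sum_i\phi_is_i\le\alpha^*+\mathbb E\min\{1,\max_i|h_i^0|\}\le\alpha^*+O(\eta).\tag{9}$$

Conditioning on the likely event $\|\mu\|\le R_0$ changes this bound by $O(\eta)$. Hence some $\mu$ in that ball satisfies the claim.

**(b)** Write the mean of the output points of class 1 as $V=V_0+\xi$, with $V_0=\sum_i\phi_ix_i$. We have

$$\langle x_i,W\rangle=s_i\langle\mu,W\rangle+s_i\|z_i\|^2+\langle z_i,W-s_iz_i\rangle,$$

and $W-s_iz_i$ is independent of $z_i$. By a chi-squared tail bound, it is likely that $\max_i\|z_i\|^2\le(1+\eta)d$. Lemma 5 and a Gaussian union bound then make it likely that, for all $i$,

$$\tau\langle x_i,W\rangle\le(1+\eta)r^2s_i+C_\eta\sqrt{\gamma\log(ed)}.$$

On the same events, $\|V_0\|\le\max_i\|x_i\|\le2\sqrt d$. So it is also likely that $\sqrt\tau|\langle V_0,g_0\rangle|\le C_\eta r$. For large $r$, Eq. (4) now gives, on a likely event,

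$$\langle V_0,\mu\rangle\le r^2\Big(\sum_i\phi_is_i+2\eta\Big).$$

By Eq. (9) and Markov's inequality,

$$\Pr\big(\langle V_0,\mu\rangle>(1-\eta)r^2\big)\le\alpha^*+O(\eta).$$

Given the sample, $\phi$ and $\mu$, symmetry implies $\langle\xi,\mu\rangle\le0$ with probability at least $1/2$. Hence

$$\Pr\big(\langle V,\mu\rangle\le(1-\eta)r^2\big)\ge(1-\alpha^*)/2-O(\eta).$$

For clean data, the equality in Eq. (6) bounds the second moment by $3r^2$ for every $m$. So the same event has probability at most $3/(\eta r)^2\le\eta$. Since $\|\mu\|\le R_0$ is likely, the error on $\mathcal M(R_0)$ is at least $(1-\alpha^*)/2-O(\eta)$. □

### A.5 Proof of Theorem 4

Here $C$ depends only on $K$ and $\lambda_0$.

**Upper bound.** Use $K+4$ batches of size $N$. Step 1 does not involve $\lambda$. Condition on the event of Lemma 2 with $t=N^{-1/2}$, which fails with probability at most $C/\sqrt N$. Put

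$$\rho=\max_{b,c}\rho_{bc},\qquad\bar\mu=\frac1K\sum_c\mu_c,\qquad A=\frac1K\sum_c\|P(\mu_c-\bar\mu)\|^2\ge\frac{\rho^2}{2K}.$$

Use the two extra batches as $N$ independent pairs $(x,\tilde y),(x^\circ,\tilde y^\circ)$, and let $D=\|P(x-x^\circ)\|^2/2$. Observed labels are uniform, and $\mathbb E[x\mid\tilde y=j]=\bar\mu+\lambda(\mu_j-\bar\mu)$. Expanding the square around $\bar\mu$ gives

$$\mathbb ED-\dim\mathcal U=A,\qquad\mathbb E\big[(1-K\mathbf 1\{\tilde y=\tilde y^\circ\})D\big]=\lambda^2A,\qquad\mathbb ED^2\le C(1+\rho^2)^2.$$

Let $\hat\lambda^2$ be the ratio of the empirical versions of $\lambda^2A$ and $A$, clipped to $[\lambda_0^2,1]$. Fix $L\ge1$. Except with probability $C/L^2$, both empirical averages are within $u=L(1+\rho^2)/\sqrt N$ of their means. If $u\le A/2$, then $|\hat\lambda^2-\lambda^2|\le4u/A$. Otherwise we use $|\hat\lambda^2-\lambda^2|\le1$. In both cases, $\delta=\lambda/\hat\lambda-1$ satisfies

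$$|\delta|\le CL\,\Gamma(\rho),\qquad\Gamma(t)=\min\{1,(1+t^{-2})/\sqrt N\}.$$

The function $\Gamma$ is nonincreasing. Splitting into the ranges $t\le N^{-1/4}$, $N^{-1/4}<t\le1$ and $t>1$ shows that

$$\Gamma(t)\min\{1,t\}\le2N^{-1/4},\qquad\Gamma(t)\,t^ke^{-t^2/8}\le CN^{-k/4}\quad\text{for }k\in\{0,\tfrac12,1\}.\tag{10}$$

Condition on this estimate, and run Steps 2 to 4 with the weights $\hat w_c(j)=1+(K\mathbf 1\{j=c\}-1)/\hat\lambda$. These satisfy

$$\mathbb E[\hat w_c(\tilde y)f(x,y)]=\mathbb E_cf+\frac\delta K\sum_b(\mathbb E_cf-\mathbb E_bf).$$

If $f$ is a function of $Px$ bounded by $C$, then $\|\mathbb E_cf-\mathbb E_bf\|\le C\min\{1,\rho\}$. By Eq. (10), the last term is then at most $CLN^{-1/4}$ in norm. So the hypotheses of Lemmas 3 and 4 hold once $N/(L^4+m)$ is large, and $\|P\,\mathbb E[\omega F]\|\le CLN^{-1/4}$.

For the other component, Eq. (2) gives

$$\|P^\perp\mathbb E[\omega F]\|\le CL\max_b\Gamma(\rho_{bc})\,r_{bc}\,e^{-\rho_{bc}^2/8}.$$

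Lemma 2 gives $r_{bc}\le C\big(N^{-1/4}+\rho_{bc}+\rho_{bc}^{1/2}(d/N)^{1/4}\big)$. Applying Eq. (10) again,

$$\beta\le CL\big(N^{-1/4}+d^{1/4}N^{-3/8}\big).$$

As in the proof of Theorem 1, $\Lambda\le C(1+\sqrt{d/N})$, and the total error is at most

$$C\big(L^{-2}+N^{-1/2}+\sqrt m\,\beta+m\beta^2+m\Lambda/N\big).$$

Choose $L$ large in terms of $\varepsilon$, and then take $N$ to be a large multiple of $m^2+d^{2/3}m^{4/3}$.

**Lower bound.** Let $t=2/((1-\lambda_0)\sqrt m)$. If $t>1$, then $m$ is bounded and the claim is trivial. Otherwise, fix a unit vector $e$ and compare two models in which all means except the first two are zero:

$$\lambda=1,\ \ \mu_1=-\mu_2=\lambda_0te\qquad\text{and}\qquad\lambda=\lambda_0,\ \ \mu_1=-\mu_2=te.$$

Observed labels are uniform in both. Given a label, the first model is $\mathcal N(\nu e,I)$ for some $|\nu|\le t$. The second is a mixture of $\mathcal N(\Theta e,I)$ with $|\Theta|\le t$ and $\mathbb E\Theta=\nu$. With $\Theta'$ an independent copy of $\Theta$, the $\chi^2$ divergence of the second from the first is

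$$\mathbb Ee^{(\Theta-\nu)(\Theta'-\nu)}-1\le Ct^4.$$

The noisy samples are therefore within total variation $C\sqrt n\,t^2\le C\sqrt n/m$. The clean laws are at distance at least $2\Phi(1)-1>0.68$. An error of at most $0.09$ thus requires $n\ge m^2/C$. □

### A.6 Proof of Proposition 1

Use a fresh batch of $N$ examples for each of the $Km$ outputs. For an output of class $c$, put

$$A_b=\frac1N\sum_{i:y_i=b}w_c(\tilde y_i),\qquad S=\sum_bA_b,\qquad\hat\mu=\frac1{NS}\sum_iw_c(\tilde y_i)x_i.$$

The sum $S$ is observable. Output independent bits whose means are the coordinates of $\hat\mu$ clipped to $[0,1]$. If $S\le0$, output zero.

By Lemma 1 and Hoeffding's inequality, $\sum_b|A_b-\mathbf 1\{b=c\}|\le1/10$ except with probability $Ce^{-N/C}$. Condition on true and observed labels for which this holds. The coordinates of $\hat\mu$ are then independent and bounded by $C$. Their mean is $\mu_c+\xi$, where

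$$\xi=\frac1S\sum_{b\ne c}A_b(\mu_b-\mu_c),\qquad\|\xi\|_\infty\le\frac18.$$

By Hoeffding's inequality, clipping changes the mean of each coordinate by at most $Ce^{-N/C}$. So the output has a product law. Its Kullback–Leibler divergence from the clean law is at most $C(\|\xi\|^2+de^{-N/C})$.

We have $\|\xi\|^2\le CR^2\sum_{b\ne c}A_b^2$, and $\mathbb EA_b^2\le C/N$ for $b\ne c$. Sum the divergences over all outputs and apply the inequalities of Pinsker and Jensen. The total variation distance is at most

$$Cme^{-N/C}+C\sqrt{m\big(R^2/N+de^{-N/C}\big)}.$$

Taking $N=C(mR^2/\varepsilon^2+\log(edm/\varepsilon))$ completes the proof. □

## B Related Work

**Dataset Distillation.** The problem, the use of decontaminated prototypes, and the comparison with two-stage pipelines come from DeDD (Anonymous, 2026). Its analysis allows general data distributions and bounds the loss of a ridge probe. Ours restricts the distributions, covers every learner, and adds lower bounds. Kim & Song (2025), Cheng et al. (2024) and Chen et al. (2026) study distillation under label noise experimentally. Li et al. (2026) analyze how the number of cleanly labeled source examples affects the kernel discrepancy of a distilled set.

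**Transforming Samples.** The closest theoretical work is on sample amplification, which turns $n$ clean examples into slightly more than $n$. Axelrod et al. (2020) show that this is possible for Gaussians with $O(\sqrt d)$ examples, and that procedures which retain the input points need $\Omega(d/\log d)$. Theorem 3 is a separation in the same spirit. Step 4 of our method is the sufficiency argument of Axelrod et al. (2022). Their input has no latent labels, whose fluctuations are the source of our exponent $1/3$. Canonne et al. (2015) introduced sampling correctors for structured distributions on finite domains.

**Learning with Noisy Labels.** Loss correction goes back to Natarajan et al. (2013) and Patrini et al. (2017), among others. Van Rooyen & Williamson (2015) compare the minimax risks of clean and corrupted problems for a given loss, without producing clean samples.

**Borrowed Tools.** Weighting by a Gaussian window and then undoing the resulting shift is a known device in robust estimation (Windham, 1995). The separation scale $(d/n)^{1/4}$ is familiar from clustering. Ndaoud (2018) uses a Gaussian prior on the center and leave-one-out conditioning to bound label recovery, as we do in Theorem 3(a). Theorem 2 must also exclude distillers that recover no label at all. For that we combine complementary observations, the decoupling of Lemma 6, and anti-concentration.
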